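# A Width Parameter for the Complexity of Task Allocation with Arbitrary Intranode and Internode Costs on Multicore Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The new task allocation problem (NTAP) places $n$ tasks on $m$ computing nodes so as to minimize the sum of execution, internode communication and intranode communication costs. Yang proved it polynomial for uniform costs when the intranode cost is at least the internode cost. He stated the same for nonuniform costs, but that statement fails unless P = NP. We classify the communication costs that make the problem easy when $m$ and the execution costs are part of the input. The matrix of differences between intranode and internode costs, whose entries are rationals of either sign, is given a *width* $\kappa$. We prove that (1) the NTAP can be solved with $(n+m)^{O(\kappa+1)}$ arithmetic operations; (2) every matrix of large width $\kappa$ encodes all 3SAT formulas of length $\kappa^{\Omega(1)}$, so that, if 3SAT needs circuits of size $2^{N^{\Omega(1)}}$ at all large lengths $N$, an arbitrary class of matrices admits a quasi-polynomial algorithm exactly when its width is polylogarithmic; and (3) on every class defined by a finite set of entries and finitely many forbidden principal submatrices, the NTAP is polynomial if the width is bounded and strongly NP-hard otherwise.

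## 1. Introduction

In a multicore cluster, two tasks pay for communication wherever they run. On different nodes they use the network, and on the same node they compete for memory and cache. Yang [1] modeled this by giving each pair of tasks an internode cost $c_{ij}$ and an intranode cost $I_{ij}$, and called the resulting problem the NTAP. His Theorem 3 solves the uniform case, $I_{ij}=I_0\ge c_0=c_{ij}$, by convex cost flow. His Theorem 4 asserts that $I_{ij}\ge c_{ij}$ suffices for polynomial time in general.

The second assertion is false unless P = NP. Take three nodes, zero execution costs and $c_{ij}=1$. Let $I_{ij}=2$ on the edges of a given graph and $I_{ij}=1$ elsewhere. The optimum is $\binom n2$ exactly when the graph is 3-colorable. The proof in [1] needs an integer flow in a network with gains, and polynomial algorithms for such networks return fractional flows.

Two questions remain: (1) which nonuniform costs can be handled efficiently, and (2) are all other costs hard? We answer them with one parameter, the width of the matrix $(I_{ij}-c_{ij})$. Throughout, $m$ and the execution costs are unrestricted. The uniform case above has width zero, and every class of bounded width is polynomial (Theorem 4). Conversely, every single matrix encodes 3SAT formulas whose length is a fixed power of its width (Theorem 8). Under a circuit lower bound for 3SAT, this characterizes quasi-polynomial solvability for all classes of matrices (Corollary 9). For classes with finitely many cost differences and finitely many forbidden patterns, it leads to an exact dichotomy between polynomial time and strong NP-hardness (Theorem 10).

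Section 2 reviews earlier work and Section 3 gives the definitions. The results are proved in Section 4 and discussed in Section 5. Section 6 concludes.

## 2. Related Work

Exact methods for task allocation have mostly used either flows or sparsity. Stone [2] solved the two-processor problem by minimum cut. Bokhari [3] treated trees, and Fernández-Baca [4] treated bounded treewidth. Fernandez de la Vega and Lamari [5] studied constant communication costs. The uniform case with $I_0<c_0$ is NP-hard; see Gupta, Sarawagi and Diwan [6].

The closest positive results come from valued constraint satisfaction. Cooper and Živný [7, 8] solve by flows the instances with the joint-winner property. This covers the NTAP when the differences $I_{ij}-c_{ij}$ are nonnegative and the least difference in every triple occurs at least twice. They also classify restrictions on triangles of costs. Hirai, Iwamasa, Murota and Živný [9] extend their algorithm by M-convex intersection. Our Lemma 3 is the laminar network of [7, 8] with some flows reversed. For list coloring, which is the zero-cost question for unit differences, Golovach and Paulusma [10] classified the graph classes with two forbidden induced subgraphs.

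The closest lower bounds for arbitrary classes are those of Chandrasekaran, Srebro and Harsha [11] and Marx [12], which show that treewidth governs general pairwise problems. We borrow from [11] the use of a grid minor as nonuniform advice. A polylogarithmic threshold also appears in Kreutzer and Tazari [13]. In those results the reduction chooses the pairwise constraints or the formula. Here all pair costs are prescribed, and treewidth is the wrong parameter, because the uniform case is a complete graph. Lozin and Razgon [14] determined which classes with finitely many forbidden induced subgraphs have bounded treewidth, and the last step of Theorem 10 follows their strategy.

Several other techniques are familiar. Matching inside the blocks of a graph is used in cost coloring [15]. Widths that allow large but easy pieces are studied in [16]. The enumeration in Theorem 4 follows [17], and the recursion in Lemma 7 follows the local-to-global method of Robertson and Seymour [18].

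## 3. Preliminaries

Let $T=\{1,\dots,n\}$ be the tasks and $\{1,\dots,m\}$ the computing nodes. Task $i$ costs $e_{iq}$ on node $q$. All data are rational. Put $w_{ij}=I_{ij}-c_{ij}$. An assignment $Z=(z_1,\dots,z_n)$ costs

$$C(Z)=\sum_{i<j}c_{ij}+\sum_i e_{iz_i}+\sum_{i<j}w_{ij}\,[z_i=z_j]. \tag{1}$$

The first sum is constant. Adding a constant to all execution costs of one task changes nothing, so reductions may use negative execution costs.

We view $w$ as a weighted graph $G$ on $T$ whose edges are the pairs with $w_{ij}\ne0$. Induced subgraphs keep their weights. For a class $\mathcal G$ of weighted graphs, NTAP($\mathcal G$) is the problem restricted to $G\in\mathcal G$, with $m$ and $e$ arbitrary. We write $N(A)$ for the set of vertices outside $A$ with a neighbor in $A$. Paths may consist of one vertex, and "disjoint" means vertex-disjoint.

A triple of tasks is **regular** if its three weights have positive product and their least absolute value occurs at least twice. A triple is **rigid** if it induces a connected graph and is not regular. In particular, an induced path on three vertices is rigid. A **core** is a possibly empty clique all of whose triples are regular.

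A nonempty connected set $A\subseteq T$ is **$k$-reducible** if there are a set $S$ and a core $Q\subseteq A\setminus S$ such that

- $N(A)\subseteq S\subseteq A\cup N(A)$ and $|S|\le k$;
- $S\cup Q$ meets $A$;
- every component of $G[A\setminus(S\cup Q)]$ has at most one neighbor in $Q$ and is $k$-reducible.

The **width** $\kappa(G)$ is the least $k$ for which all components of $G$ are $k$-reducible. Taking $Q=\emptyset$ throughout gives the usual recursion for tree decompositions, so $\kappa(G)$ is at most the treewidth plus one. A core has width zero.

Let $\Gamma$ be a graph of maximum degree at most three. A **model** of $\Gamma$ in $G$ consists of disjoint rigid triples $\Delta_a$, for $a\in V(\Gamma)$, and pairwise disjoint paths, one from $\Delta_a$ to $\Delta_b$ for each edge $ab$, with no inner vertex in any triple. The paths need not be induced. Since rigid triples are connected, a model of $\Gamma$ yields a model of each topological minor of $\Gamma$. We write $W_r$ for the $r\times r$ wall, which is planar and bipartite, has maximum degree three and has $O(r^2)$ vertices.

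Besides Menger's and Ramsey's theorems, we use the following published results.

**(F1)** Integer minimum cost flows with separable convex costs can be found in polynomial time [19].

**(F2)** For a vertex set $X$, a graph has either $h$ disjoint paths, each joining two distinct vertices of $X$, or a set of at most $2h-2$ vertices meeting all such paths [20].

**(F3)** There is a constant $\beta$ such that every graph of treewidth at least $N^\beta$ contains every planar graph with $N\ge2$ vertices as a minor [21, 22].

**(F4)** 3SAT reduces in polynomial time to formulas whose incidence graph is planar and has maximum degree three [23, 24]. A planar graph of maximum degree three on $N$ vertices can be embedded in polynomial time as a topological minor of a wall $W_{O(N)}$, by an orthogonal drawing [25].

**(F5)** For all $k,t$, every graph of sufficiently large treewidth has either $k$ vertices, each two of which are joined by $k$ internally disjoint paths, or an induced subgraph that is $K_t$, $K_{t,t}$, a subdivision of $W_t$, or the line graph of such a subdivision [26].

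**(F6)** For all $p,t$ there is $k$ with the following property. A graph that has no $K_{t,t}$ subgraph, and contains as a subgraph a subdivision of $K_k$ whose paths have at most $p$ edges, has an induced subdivision of $K_{t,t}$ in which every edge is subdivided [14].

## 4. Main Results

Section 4.1 analyzes triples and cores. Sections 4.2 and 4.3 give the upper and lower bounds in terms of width, and Section 4.4 proves the dichotomy.

### 4.1. Analysis of Communication Cost for Triples and Cores

**Lemma 1.** *The tasks of a rigid triple can be named $u,v,x$ so that $uv$ and $vx$ are edges and the function*
$$w_{uv}s_us_v+w_{vx}s_vs_x+w_{ux}s_us_x,\qquad s\in\{\pm1\}^3,$$
*is minimized exactly at the two points where its first two terms are negative.*

We fix such a naming, and call $v$ the *center* and $u,x$ the *ends*.

*Proof.* Let $|w_{ux}|$ be least. Then $uv$ and $vx$ are edges, by connectivity. The product of the three terms does not depend on $s$. If this product is at most zero, making the first two terms negative minimizes all three terms. If it is positive, an even number of terms is negative. In that case $|w_{ux}|$ is strictly least, because the triple is not regular, so the only best choice is again the first two terms. □

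**Lemma 2.** *Let $t_1,t_2,t_3$ be distinct vertices of a connected weighted graph $H$ that do not form a regular triple. Then $H$ has a rigid triple joined to $\{t_1,t_2,t_3\}$ by three disjoint paths.*

*Proof.* Call the $t_i$ terminals, and use induction on $|V(H)|$. If the terminals induce a connected graph, they form the required triple. So assume that they span at most one edge. If some nonterminal is not a cutvertex, delete it and apply induction.

Otherwise at least two terminals are not cutvertices. One of these, say $t_1$, has a nonterminal neighbor $t'$, since otherwise the two would form a component of $H$. If $\{t',t_2,t_3\}$ is not regular, apply induction to it in $H-t_1$ and add the edge $t't_1$. If it is regular, then $t_2t_3$ is the only edge among the terminals. Hence $\{t_1,t',t_2\}$ is rigid, and the paths are $t_1$, $t_2$ and $t't_3$. □

**Lemma 3.** *If the tasks form a core $Q$, the NTAP can be solved in polynomial time.*

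*Proof.* (1) Rewriting the cost. Assume $|Q|\ge2$. Fix $i_0\in Q$, and put $\sigma_{i_0}=1$ and $\sigma_i=\operatorname{sgn}w_{i_0i}$ for $i\ne i_0$. Since all triples have positive product, $w_{ij}=\sigma_i\sigma_j|w_{ij}|$.

For each $\theta>0$, regularity makes "$i=j$ or $|w_{ij}|\ge\theta$" an equivalence relation. Let $\theta$ run through the values $|w_{ij}|$ in increasing order, and weight each class by the increase in $\theta$, starting from zero. This gives a laminar family $\mathcal L$ containing $Q$, with weights $\lambda_L>0$ such that $|w_{ij}|=\sum_{L\ni i,j}\lambda_L$. With $y_{Lq}=\sum_{i\in L}\sigma_i[z_i=q]$, we have

$$\sum_{i<j}w_{ij}[z_i=z_j]=\frac12\sum_{L\in\mathcal L}\lambda_L\Big(\sum_q y_{Lq}^2-|L|\Big). \tag{2}$$

(2) Building the network. The vertices are the tasks, the pairs $(L,q)$, and a sink. Task $i$ has supply $\sigma_i$, and the sink absorbs the total. For each $q$, join $i$ to $(L,q)$, where $L$ is the smallest member containing $i$. This arc carries a flow between $0$ and $\sigma_i$, at cost $\sigma_ie_{iq}$ per unit. Join $(L,q)$ to $(L',q)$, where $L'$ is the parent of $L$, or to the sink if $L=Q$. This arc carries a flow $y\in[-|L|,|L|]$ at cost $\lambda_Ly^2/2$.

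Integer flows correspond bijectively to assignments. By (2), their costs agree up to a constant, so (F1) applies. □

### 4.2. Complexity Analysis for Small Width

**Theorem 4.** *The NTAP can be solved with $(n+m)^{O(\kappa(G)+1)}$ arithmetic operations on numbers of polynomial length. No decomposition needs to be supplied.*

*Proof.* (1) Finding a decomposition. Try $k=0,1,\dots$. A connected set $A$ with $|N(A)|\le k$ is a component of $G-N(A)$, so there are at most $(n+1)^{k+1}$ such sets. Process them in order of size, and try every $S$.

If $|Q|\ge2$, then $Q$ must be a block of $G[A\setminus S]$. Indeed, the clique $Q$ lies in a block, and if that block were larger, some component outside $Q$ would have two neighbors in $Q$. Thus there are $O(n)$ candidates for $Q$, and we find all $k$-reducible sets, with witnesses, in time $(n+1)^{O(k+1)}$.

(2) Computing the optimum. For a $k$-reducible set $A$ and an assignment $\zeta$ of $N(A)$, let $F_A(\zeta)$ be the minimum, over assignments of $A$, of the execution costs in $A$ plus the terms $w_{ij}[z_i=z_j]$ that involve $A$.

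Enumerate the at most $m^k$ assignments of $S$. For each component $D$ of $G[A\setminus(S\cup Q)]$, the table $F_D$ is now either a constant or a function of the position of one task of $Q$. Add it to the execution costs of that task, and do the same with the terms between $S$ and $Q$. What remains is an instance on the core $Q$, which Lemma 3 solves. This computes $F_A$. Summing over the components of $G$ gives the optimum, and tracing back gives an assignment. □

### 4.3. Complexity Analysis for Large Width

We first show that a model of a large wall makes the problem hard, whatever the weights are.

**Lemma 5.** *There is a polynomial $\rho$ with the following property. Given a 3SAT formula of length $N$, a weighted graph $G$, and a model of $W_r$ in $G$ with $r\ge\rho(N)$, one can compute in polynomial time an NTAP instance with graph $G$ and a threshold that is attained exactly when the formula is satisfiable. The instance has $m=O(n)$ and execution costs $O(n^2\max|w_{ij}|)$.*

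*Proof.* (1) Laying out wires. By (F4), assume that the incidence graph is planar of maximum degree three. Subdivide each of its edges by three vertices $b_1,b_2,b_3$, in order from the variable to the clause, and add a vertex $a$ adjacent to all three. The resulting graph $\Gamma$ is still planar of maximum degree three, so we obtain a model of $\Gamma$ in $G$.

Consider one occurrence of a variable in a clause. The two ends of $\Delta_a$ are joined by model paths to $\Delta_{b_i}$ and $\Delta_{b_j}$ for some $i<j$. Follow the route
$$\text{variable},\ b_1,\dots,b_i,\ a,\ b_j,\dots,b_3,\ \text{clause}.$$
This gives a path in $G$, called a *wire*. It starts in the variable's triple, crosses $\Delta_a$ in the order end, center, end, and stops at the center of the clause's triple. Wires are disjoint except at clause centers.

(2) Defining the instance. The *links* are the variable triples and the edges of the wires. On each wire, however, we may replace the two edges inside $\Delta_a$ by the single link $\Delta_a$. We call this *switching* the wire.

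Create one computing node for each link, permitted only to the tasks of that link. Each task that lies in at most one link, and is not a clause center, also gets a private node of cost zero. All other placements are forbidden by an execution cost of order $n^2\max|w_{ij}|$. Two tasks can now share a node only within a link, so no other edge of $G$ contributes to (1).

For a link $\ell$ and $i\in\ell$, put $s_{i\ell}=1$ if $i$ uses the node of $\ell$, and $s_{i\ell}=-1$ otherwise. A task in two links, other than a clause center, has opposite signs in them.

If $\ell$ is not the last edge of a wire, put $e_{i\ell}=-\frac12\sum_{j\in\ell\setminus\{i\}}w_{ij}$. Up to a constant, the cost on its node is
$$\frac14\sum_{\{i,j\}\subseteq\ell}w_{ij}s_{i\ell}s_{j\ell}.$$
For a pair, this is minimal exactly when $s_{i\ell}s_{j\ell}=-\operatorname{sgn}w_{ij}$. For a triple, it is minimal at the two points of Lemma 1.

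If $\ell=\{i,v\}$ is a last edge, with clause center $v$, put $e_{i\ell}=0$ and $e_{v\ell}=\max(0,-w_{iv})$. The cost on its node is positive if $s_{v\ell}=1$ and $s_{i\ell}=\operatorname{sgn}w_{iv}$, and zero otherwise.

The threshold is the constant in (1) plus the sum of the minimum costs of all links. It is attained exactly when every link is at its minimum.

(3) Choosing the switches. Call the two minimum states of a variable triple true and false. Each state extends uniquely along the variable's wires, with all links before the last at their minimum. It therefore determines the sign $s_{i\ell}$ in the last link $\ell=\{i,v\}$, and the two states give opposite signs.

Let $u,v',x$ be the tasks of $\Delta_a$ in wire order. The two edge links force $s_x=-\operatorname{sgn}(w_{uv'}w_{v'x})s_u$. By Lemma 1, the triple link forces $s_x=\operatorname{sgn}(w_{uv'}w_{v'x})s_u$. Switching thus reverses the final sign. Choose the switches so that $s_{i\ell}=-\operatorname{sgn}w_{iv}$ exactly when the wire's literal is true.

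A clause center must use one of its last links, and it can do so at cost zero exactly when the corresponding literal is true. Hence the threshold is attained if and only if the formula is satisfiable. □

It remains to find a wall model in every graph of large width. A **tripod** to a clique $K$ is a rigid triple together with three disjoint paths from its vertices to $K$. Given $h$ disjoint tripods to $K$, we can join their ends by edges of $K$. This yields a model of any graph with at most $h$ vertices and maximum degree at most three.

An **ear** of $K$ is a path with distinct ends in $K$, at least one inner vertex, no inner vertex in $K$, and no chord except the edge between its ends. An **$h$-hub** is a clique $K$ with $h$ disjoint tripods, each of which either has at most six vertices or consists of an ear and one more vertex of $K$.

**Lemma 6.** *Suppose that $G$ has no $h$-hub, and let $K$ be a clique with $|K|\ge9h$. There are a set $S$ with $|S|\le8h$ and a core $Q$ disjoint from $S$ such that $K\subseteq Q\cup S$ and every component of $G-S-Q$ has at most one neighbor in $Q$.*

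*Proof.* (1) Removing small tripods. Take a maximal family of disjoint tripods to $K$ with at most six vertices each. Its union $U$ has at most $6(h-1)$ vertices, so $K'=K\setminus U$ has at least $3h+1$. Let $Q'$ consist of $K'$ and all vertices outside $U$ with at least two neighbors in $K'$.

Suppose that $v\in Q'\setminus K'$ has neighbors $a,b$ and a nonneighbor $c$ in $K'$. Then $\{v,a,c\}$ and the edge $vb$ form another small tripod, contrary to maximality. So every vertex of $Q'$ is adjacent to all other vertices of $K'$. Every triple in $Q'$ is therefore joined to $K'$ by disjoint paths with at most one edge each, and by maximality it is not rigid. Two nonadjacent vertices of $Q'$ would form a rigid triple with a vertex of $K'$. Hence $Q'$ is a core.

(2) Removing ears. Suppose that $Q'$ has $h$ disjoint ears in $G-U$. The second vertex $v$ of an ear $a,v,\dots,b$ has at most one neighbor in $K'$. Since $|K'|\ge3h+1$, we can choose for each ear a different vertex $c\in K'$ that lies on none of the ears and is not adjacent to $v$. The rigid triples $\{c,a,v\}$ and the remaining parts of the ears then form an $h$-hub, a contradiction.

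Apply (F2) to $Q'$ in the graph obtained from $G-U$ by deleting the edges inside $Q'$. Each path in (F2) can be shortened to an ear, so at most $2h-2$ vertices meet all of them. Add these vertices to $U$ to form $S$, and put $Q=Q'\setminus S$. □

**Lemma 7.** *Put $s=8h$ and $\omega=2s^3+2s+3$. Suppose that $G$ has no $h$-hub and that every induced subgraph without a clique of size $\omega$ has treewidth less than $\tau$. Then $\kappa(G)\le6\tau+s+6$.*

*Proof.* Put $z=3\tau+3$. We show by induction on $|A|$ that every connected set $A$ with $|N(A)|\le z$ is $(2z+s)$-reducible. If $|N(A)|<z$, take $Q=\emptyset$ and let $S$ be $N(A)$ together with one vertex of $A$.

Now let $Y=N(A)$ have size $z$, and put $G'=G[A\cup Y]$. It suffices to choose $S$ and $Q$ so that every remaining component $D$ has at most one neighbor in $Q$ and satisfies $|N(D)|<z$. Then $D\ne A$, so $S\cup Q$ meets $A$ and induction applies.

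Call $Y$ *linked* in a graph if any two subsets $Y_1,Y_2\subseteq Y$ of equal size are joined there by $|Y_1|$ disjoint paths.

(1) Splitting at a small separator. If $Y$ is not linked in $G'$, Menger's theorem gives such sets $Y_1,Y_2$ and a separator $X$ with $|X|<|Y_1|$. Take $S=Y\cup X$ and $Q=\emptyset$. Each remaining component $D$ has $N(D)\subseteq(Y\setminus Y_i)\cup X$ for $i=1$ or $i=2$. Hence $|N(D)|<z$.

(2) Finding a core. Otherwise, let $H$ be a minimal induced subgraph of $G'$ that contains $Y$ and in which $Y$ is linked. Every tree decomposition of $H$ has a bag that separates two subsets of $Y$ of size at least $z/3$. So $H$ has treewidth at least $\tau$, and it contains a clique $K$ of size $\omega$.

Apply Lemma 6 to $K$ in $G'$, obtaining $S_0$ and $Q_0$. For $v\in Q_0\cap V(H)$, let the *branch* $B_v$ be the component containing $v$ after deleting from $H$ the set $S_0$ and the edges inside $Q_0$. These branches are distinct, and there are at least $\omega-s$ of them.

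(3) Showing that at least $s+3$ branches meet $Y$. Suppose not. Mark all branches that meet $Y$. For each $a,b\in S_0\cap V(H)$, possibly equal, also mark $2s$ branches that avoid $Y$ and contain neighbors of both $a$ and $b$, or all such branches if there are fewer. At most $2s^3+s+2<\omega-s$ branches are marked, so some branch $B_v$ is unmarked.

Take disjoint paths joining $Y_1$ to $Y_2$ in $H$, and shorten them to induced paths. Call a maximal subpath inside a branch that avoids $Y$ a *visit*. An induced path has at most two vertices in $Q_0$, so every visit is entered from or left toward $S_0$. There are therefore at most $2s$ visits in total.

A visit to $B_v$ connects some $a\in S_0$ either to some $b\in S_0$ or, through $v$, to another vertex of $Q_0$. In the second case put $b=a$. Since $B_v$ is unmarked, $2s$ branches were marked for $(a,b)$, and one of them contains no other visit. Reroute the visit through that branch. This is possible because the branch is connected and $Q_0$ is a clique.

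Repeating this removes all visits to $B_v$. Thus $Y$ is linked in $H-B_v$, contrary to the minimality of $H$.

(4) Splitting at the core. Take $S=Y\cup S_0$ and $Q=Q_0\setminus Y$. Delete from $G'$ the set $S_0$ and the edges inside $Q_0$. Each resulting component contains at most one vertex of $Q_0$, so by step (3) at least $s+3$ of them meet $Y$.

A component $D$ of $G'-S-Q$ lies in one of these components. Its neighbors are therefore at most $s$ vertices of $S_0$, at most one vertex of $Q_0$, and at most $z-s-2$ vertices of $Y$. Hence $|N(D)|<z$. □

**Theorem 8.** *There is an absolute constant $\delta>0$ such that every weighted graph $G$ of sufficiently large width $\kappa$ has a model of a wall $W_r$ with $r\ge\rho(\lfloor\kappa^\delta\rfloor)$. Given this model, every 3SAT formula of length at most $\kappa^\delta$ reduces in polynomial time to an NTAP instance with graph $G$ and $m=O(n)$.*

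*Proof.* We may take $\rho$ increasing. By Lemma 5, it suffices to prove that a graph without a model of $W_r$ has width $r^{O(1)}$. Such a graph has no $h$-hub for $h=|V(W_r)|$. By Lemma 7, it remains to show that a graph $H$ without a clique of size $\omega$ has a model of $W_r$ once its treewidth exceeds a fixed polynomial in $r$ and $\omega$.

(1) Choosing a planar minor. Form a gadget from a grid with three rows and $\omega$ columns, together with an extra vertex adjacent to the whole bottom row. The three vertices of the last column are its *exits*.

Any three bottom vertices can be joined to the exits by disjoint paths in the grid. The leftmost goes up to the top row, the middle one goes up to the middle row, and all three then run to the right.

Replace each vertex of $W_r$ by a gadget, attaching its edges to distinct exits so that the graph stays planar. The result has $O(r^2\omega)$ vertices. By (F3), it is a minor of $H$ when the treewidth of $H$ is at least $(r\omega)^{O(1)}$.

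(2) Finding the rigid triples. Fix a gadget, and let $X$ be the branch set of its extra vertex. In the branch set of each bottom vertex, choose a vertex with a neighbor in $X$. These $\omega$ vertices do not form a clique, so some three of them do not form a regular triple.

Apply Lemma 2 to these three vertices in the connected graph that they induce together with $X$. Continue the three resulting paths to the exits through the branch sets of the grid. Doing this in every gadget gives a model of $W_r$. □

For the next statement we use the following hypothesis.

**(H)** There is $\varepsilon>0$ such that, for all sufficiently large $N$, no Boolean circuit of size $2^{N^\varepsilon}$ decides 3SAT on inputs of length $N$.

Write $\|G\|$ for the bit length of the matrix $w$.

**Corollary 9.** *Assume (H), and let $\mathcal G$ be any class of weighted graphs with rational weights. Then NTAP($\mathcal G$) can be solved in quasi-polynomial time if and only if $\kappa(G)\le(\log\|G\|)^{O(1)}$ for $G\in\mathcal G$. The "if" direction does not need (H).*

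*Proof.* Theorem 4 gives the "if" direction. Conversely, suppose that an algorithm runs in time $2^{O((\log L)^b)}$ on inputs of length $L$, where $b\ge1$. For $G\in\mathcal G$ of large width, hardwire $G$ and the model of Theorem 8 into a circuit. This decides 3SAT at length $N=\lfloor\kappa(G)^\delta\rfloor$ with size $2^{O((\log\|G\|)^b)}$. By (H), $N^\varepsilon=O((\log\|G\|)^b)$. □

### 4.4. Complexity Analysis for Locally Defined Classes

The model in Theorem 8 may lie in a graph much larger than the wall. For classes defined by local conditions, we can replace that graph by one of polynomial size.

**Theorem 10.** *Let $\Omega$ be a finite set of rationals and $\mathcal F$ a finite set of weighted graphs. Let $\mathcal G$ consist of the graphs with all $w_{ij}\in\Omega$ that have no induced copy of a member of $\mathcal F$. If $\mathcal G$ has bounded width, then NTAP($\mathcal G$) is solvable in polynomial time. Otherwise it is strongly NP-hard.*

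*Proof.* The first assertion follows from Theorem 4. Call $\mathcal G$ *rich* if a member of $\mathcal G$ with a model of $W_r$ can be constructed in time polynomial in $r$. By Lemma 5, a rich class is strongly NP-hard. Assume, for a contradiction, that $\mathcal G$ has unbounded width and is not rich.

Choose $d\ge3$ at least as large as every member of $\mathcal F$. A graph belongs to $\mathcal G$ if all its induced subgraphs on at most $d$ vertices do.

(1) Passing to homogeneous patterns. Suppose that members of $\mathcal G$ contain arbitrarily many disjoint tuples of some kind, all of bounded length. Call the tuples *rows* and their positions *columns*. Repetitions within a row are allowed.

By Ramsey's theorem and the finiteness of $\Omega$, one *pattern* occurs with arbitrarily many rows. In a pattern, all rows have the same internal weights and equalities, and the weights between an earlier and a later row depend only on the columns. The graph with $N$ such rows belongs to $\mathcal G$ and can be written down in polynomial time.

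Each column is a clique or an independent set. Call it *dense* or *sparse* accordingly. Every such pattern has two properties.

**(a) A vertex in a sparse column has no neighbor in another row.** Otherwise the two halves of the sequence of rows give a large complete bipartite subgraph with one independent side. Disjoint induced three-vertex paths in it serve as rigid triples, and any two of their vertices can be joined through at most two unused vertices. So $\mathcal G$ would be rich.

**(b) No row contains a path whose ends are nonadjacent and lie in dense columns.** Otherwise let $R_i$ be this path in row $i$, with ends $x_i,y_i$. For three rows $i,j,k$, apply Lemma 2 to $R_i$ together with $x_j$, with terminals $x_i,y_i,x_j$. Extend the path ending at $y_i$ through $y_k$ and $R_k$ to $x_k$. This gives one tripod to the clique $\{x_1,x_2,\dots\}$ for every three rows, so $\mathcal G$ would be rich.

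(2) Excluding large hubs. Suppose that $\mathcal G$ has $h$-hubs for all $h$. If arbitrarily many disjoint tripods of bounded size occur at one clique, take them as rows. The resulting pattern makes $\mathcal G$ rich. So there are cliques with arbitrarily many disjoint ears, each having more than $3d$ vertices.

A *window* is a sequence of $3d$ consecutive vertices of an ear. It is an induced path, and its *word* is its sequence of edge weights. In each ear choose a shortest sequence of windows $U_0,\dots,U_p$, with $p\ge1$, such that

- $U_0$ is the first window and $U_p$ is the last;
- each word arises from the preceding one by deleting the first letter and appending a letter.

The inner words are distinct, so $p\le|\Omega|^{3d}+1$. Take these sequences as rows and pass to a pattern. The first vertex of $U_0$ and the last vertex of $U_p$ are dense. By (b), the dense vertices of any window occupy at most two consecutive positions.

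Overlay the words to obtain a weighted path $R$ on positions $0,\dots,p+3d-1$, with the word of $U_c$ starting at position $c$. Let $a$ be the last index for which one of the first $d$ vertices of $U_a$ is dense. Then $a<p$. Let $\xi$ be the position of the last dense vertex of $U_a$, and $\eta$ the position of the first dense vertex of $U_p$. We have
$$a\le\xi\le a+d,\qquad \eta\ge p+3d-2,\qquad \eta-\xi\ge d.$$

Build a graph $G_N$ from $N$ disjoint copies of $R[\xi,\eta]$, with ends $x_i,y_i$. Make the $x_i$ a clique and the $y_i$ a clique, using the weights of the two dense columns just chosen. Give every pair $x_iy_j$, including $i=j$, the weight between the first of these columns in an earlier row and the second in a later row.

We claim that $G_N\in\mathcal G$. Any set of at most $d$ vertices splits into maximal subpaths of the copies of $R[\xi,\eta]$. No subpath contains both ends. Realize each subpath in a separate row of the pattern, as follows.

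- A subpath starting at $\xi$ is realized in $U_a$.
- Any other subpath starts at a position $c>a$. If $c\le p$, it is realized among the first $d$ vertices of $U_c$.
- If $c>p$, it is realized in $U_p$.

Only positions $\xi$ and $\eta$ are realized in dense columns. Put the subpaths containing $\xi$ in the earliest rows. By (a), the realization preserves all weights, which proves the claim.

Let $v_i$ be the neighbor of $x_i$ on copy $i$. The triple $\{x_j,x_i,v_i\}$ is rigid for $j\ne i$. The vertex $v_i$ reaches $x_k$ along copy $i$, the edge $y_iy_k$, and copy $k$. So $G_N$ has $\lfloor N/3\rfloor$ disjoint tripods to one clique, and $\mathcal G$ is rich, a contradiction.

(3) Removing rare subgraphs. By step (2) and Lemma 7, there are $\omega$ and graphs $H_1,H_2,\ldots\in\mathcal G$ without cliques of size $\omega$ whose treewidth tends to infinity. In any pattern taken from these graphs, every column is sparse. By (a), there are no edges between rows. In particular, the $H_i$ exclude some $K_{t,t}$ as a subgraph.

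Pass to a subsequence such that, for each connected weighted graph $J$ on at most $d$ vertices, the maximum number of disjoint induced copies of $J$ in $H_i$ is either bounded or tends to infinity. In the second case call $J$ *frequent*. Delete from each $H_i$ a maximal packing of every $J$ that is not frequent. This removes a bounded number of vertices, so the treewidth still tends to infinity. All remaining connected induced subgraphs on at most $d$ vertices are frequent.

Any disjoint union of frequent graphs $J_1,\dots,J_p$ belongs to $\mathcal G$. To see this, take rows consisting of disjoint copies of all of them, pass to a pattern, and select $J_c$ from row $c$. Consequently:

**(c) A weighted graph belongs to $\mathcal G$ if all its connected induced subgraphs on at most $d$ vertices are frequent.**

(4) Finding a frame. A *junction* is an induced subgraph formed by three induced paths with $d$ edges each, called its legs. Their first vertices coincide or form a triangle, and the legs are otherwise disjoint and nonadjacent. A *frame* consists of two junctions and three induced paths, each with more than $2d$ edges, such that the $c$th path begins with the $c$th leg of one junction and ends with the $c$th leg of the other.

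We show that some $H_i$, after the deletions, contains a frame. Two vertices joined by three sufficiently long paths give a frame if their union is an induced subgraph. So does the line graph of such a union. Hence an induced subdivision of a large wall, or its line graph, gives a frame.

By (F5), we may therefore assume that, for every $k$, some $H_i$ has $k$ vertices pairwise joined by $k$ internally disjoint paths. By Ramsey's theorem we may take these vertices pairwise nonadjacent, and we may shorten the paths to induced paths.

Suppose that arbitrarily many of these paths between one pair have more than $2d$ edges. Use the first $d$ and last $d$ inner vertices of each as a row. Three rows of the resulting pattern have no edges between them, so their paths give a frame.

Otherwise, every pair has arbitrarily many paths with at most $2d$ edges. Greedy selection gives subdivisions of arbitrarily large complete graphs with paths of this length. By (F6), we obtain an induced subdivision of a large complete bipartite graph in which every edge is subdivided. This again contains a frame.

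(5) Assembling a wall. Properly color the edges of the bipartite graph $W_r$ with three colors. Replace the vertices on its two sides by copies of the two junctions. Replace each edge of color $c$ by a copy of the $c$th path of the frame, glued along the corresponding legs.

Every connected set of at most $d$ vertices lies in one copy of a junction or of a path. By (c), the graph belongs to $\mathcal G$. Lemma 2, applied in each junction to the far ends of its legs, gives a model of $W_r$. The frame is fixed, so the construction takes polynomial time. Thus $\mathcal G$ is rich, which is the final contradiction. □

## 5. Discussing Solutions to the NTAP

Theorem 4 extends the flow solution of the uniform problem. If $I_0>c_0$, all tasks form one core. If $I_0=c_0$, the graph has no edges. In both cases the width is zero. If $I_0<c_0$, every triple is rigid, so the clique is a large hub and Lemma 5 recovers the known hardness.

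For nonuniform costs, the sign of $I_{ij}-c_{ij}$ does not decide the complexity. The coloring example in Section 1 has no negative difference. On the other hand, divide the tasks into two groups, with $w_{ij}=1$ inside each group and $w_{ij}=-1$ between them. This is a core, although about half of the pairs may have $I_{ij}<c_{ij}$.

When $I_{ij}\ne c_{ij}$ for all pairs, the width is simply the least number of tasks whose removal leaves a core. In general, a graph of bounded width can contain arbitrarily many large cores and exceptional tasks, arranged along a tree.

The results have three limits. First, the lower bounds let $m$ grow with $n$. For a fixed number of nodes there are further polynomial cases, such as Stone's minimum cut solution for two nodes. Second, as in [1], the communication costs do not depend on which nodes are used. Third, Corollary 9 does not separate polynomial from quasi-polynomial time for arbitrary classes. We prove the exact polynomial-time boundary only for the classes of Theorem 10.

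## 6. Conclusions

With the number of nodes and the execution costs unrestricted, the complexity of the NTAP is governed by the width of the matrix $(I_{ij}-c_{ij})$. We have proved that (1) bounded width gives polynomial time for arbitrary rational costs; (2) under (H), polylogarithmic width characterizes quasi-polynomial time for every class of matrices; and (3) for classes with finitely many entry values and finitely many forbidden patterns, unbounded width implies strong NP-hardness. These statements extend the uniform theorem of [1] and replace its nonuniform theorem. It remains open to find the best exponent in Theorem 8 and to obtain a similar classification for heterogeneous networks.

## References

[1] J. Yang, "Complexity analysis of new task allocation problem using network flow method on multicore clusters," *Mathematical Problems in Engineering*, vol. 2014, Article ID 723497, 2014.

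[2] H. S. Stone, "Multiprocessor scheduling with the aid of network flow algorithms," *IEEE Transactions on Software Engineering*, vol. 3, pp. 85–93, 1977.

[3] S. H. Bokhari, "A shortest tree algorithm for optimal assignments across space and time in a distributed processor system," *IEEE Transactions on Software Engineering*, vol. 7, pp. 583–589, 1981.

[4] D. Fernández-Baca, "Allocating modules to processors in a distributed system," *IEEE Transactions on Software Engineering*, vol. 15, pp. 1427–1436, 1989.

[5] W. Fernandez de la Vega and M. Lamari, "The task allocation problem with constant communication," *Discrete Applied Mathematics*, vol. 131, pp. 169–177, 2003.

[6] R. Gupta, S. Sarawagi, and A. A. Diwan, "Generalized collective inference with symmetric clique potentials," arXiv:0907.0589, 2009.

[7] M. C. Cooper and S. Živný, "Hybrid tractability of valued constraint problems," *Artificial Intelligence*, vol. 175, pp. 1555–1569, 2011.

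[8] M. C. Cooper and S. Živný, "Tractable triangles and cross-free convexity in discrete optimisation," *Journal of Artificial Intelligence Research*, vol. 44, pp. 455–490, 2012.

[9] H. Hirai, Y. Iwamasa, K. Murota, and S. Živný, "A tractable class of binary VCSPs via M-convex intersection," *ACM Transactions on Algorithms*, vol. 15, 2019.

[10] P. A. Golovach and D. Paulusma, "List coloring in the absence of two subgraphs," *Discrete Applied Mathematics*, vol. 166, pp. 123–130, 2014.

[11] V. Chandrasekaran, N. Srebro, and P. Harsha, "Complexity of inference in graphical models," in *Proceedings of UAI*, 2008.

[12] D. Marx, "Can you beat treewidth?" *Theory of Computing*, vol. 6, pp. 85–112, 2010.

[13] S. Kreutzer and S. Tazari, "Lower bounds for the complexity of monadic second-order logic," in *Proceedings of LICS*, 2010.

[14] V. Lozin and I. Razgon, "Tree-width dichotomy," *European Journal of Combinatorics*, vol. 103, Article 103517, 2022.

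[15] K. Jansen, "The optimum cost chromatic partition problem," in *Proceedings of CIAC*, 1997.

[16] E. Eiben, R. Ganian, T. Hamm, and O. Kwon, "Measuring what matters: a hybrid approach to dynamic programming with treewidth," *Journal of Computer and System Sciences*, vol. 121, pp. 57–75, 2021.

[17] S. Arnborg, D. G. Corneil, and A. Proskurowski, "Complexity of finding embeddings in a k-tree," *SIAM Journal on Algebraic and Discrete Methods*, vol. 8, pp. 277–284, 1987.

[18] N. Robertson and P. D. Seymour, "Graph minors. X. Obstructions to tree-decomposition," *Journal of Combinatorial Theory, Series B*, vol. 52, pp. 153–190, 1991.

[19] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*, Prentice Hall, 1993.

[20] T. Gallai, "Maximum-Minimum Sätze und verallgemeinerte Faktoren von Graphen," *Acta Mathematica Academiae Scientiarum Hungaricae*, vol. 12, pp. 131–173, 1961.

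[21] C. Chekuri and J. Chuzhoy, "Polynomial bounds for the grid-minor theorem," *Journal of the ACM*, vol. 63, Article 40, 2016.

[22] N. Robertson, P. Seymour, and R. Thomas, "Quickly excluding a planar graph," *Journal of Combinatorial Theory, Series B*, vol. 62, pp. 323–348, 1994.

[23] D. Lichtenstein, "Planar formulae and their uses," *SIAM Journal on Computing*, vol. 11, pp. 329–343, 1982.

[24] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis, "The complexity of multiterminal cuts," *SIAM Journal on Computing*, vol. 23, pp. 864–894, 1994.

[25] L. G. Valiant, "Universality considerations in VLSI circuits," *IEEE Transactions on Computers*, vol. 30, pp. 135–140, 1981.

[26] T. Abrishami, B. Alecu, M. Chudnovsky, S. Hajebi, and S. Spirkl, "Induced subgraphs and tree decompositions VII. Basic obstructions in H-free graphs," *Journal of Combinatorial Theory, Series B*, vol. 164, pp. 443–472, 2024.
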